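# Optimal Approximate Bayesian Computation without a density estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal proposal for Approximate Bayesian Computation (ABC) depends on the posterior, so existing schemes begin by estimating a density. We show that this step can be omitted. We construct a sampler that stores a few points, observes only whether each simulation is accepted, and returns exactly weighted samples. For smooth, strongly log-concave problems with $n$ parameters, its effective number of samples per simulation is $1-O(\log^2 n/n)$ times the optimum. Its variance, including autocorrelation, also matches that of the optimal proposal to leading order. Within the same class of problems, proposal densities described by $N$ bits lose a factor $\exp\{cn/\log^5(N+n)\}$ in the worst case. Global perturbation kernels lose a factor $e^{cn}$, even with an infinite population.

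## 1 Introduction

An ABC sampler simulates data at a parameter $\theta$ and records a *hit* if they fall within a tolerance $\epsilon$ of the observations. If $L(\theta)$ is the probability of a hit and $\pi$ is the prior, the target is the ABC posterior $p\propto\pi L$. Parameters drawn from the prior rarely give hits, so one usually draws them from a proposal density $q$ and weights the hits by $\pi/q$.

Uneven weights reduce the effective number of samples. The best balance between hit rate and weight variance is struck by the geometric mean $q_0\propto\sqrt{p\pi}$ (Fearnhead and Prangle, 2012). Alsing, Wandelt and Feeney (2018) showed that its advantage over standard choices can grow exponentially with the number of parameters. Their prescription assumes a density estimator for the posterior, however, and density estimation is hardest where the promised gain is largest. Can the optimal efficiency be reached without one?

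Existing schemes fall into two groups. The first builds a proposal density from earlier simulations, by perturbing a population with a kernel (Beaumont et al., 2009; Filippi et al., 2013) or by refining a partition with a bandit algorithm (O'Hagan, Kim and Ročková, 2024). The second uses Markov Chain Monte Carlo (MCMC) and needs no density estimate. The chain of Marjoram et al. (2003) sticks where $L$ is small. The 1-hit kernel of Lee (2012) removes the sticking, but the general bound on its cost per step is of the order of the cost of naïve rejection (Lee and Łatuszyński, 2014). Vihola and Franks (2020) run the chain at an inflated tolerance and reweight it. To our knowledge, no sampler in this second group has been shown to approach the efficiency of $q_0$.

In this paper we give one that does. A Markov chain targets $\pi L^{3/2}$ and spends about $1/L$ simulations at each point, so that its effort is distributed as $q_0$. The weighted samples are then collected at slightly dilated positions. In high dimension the dilation barely changes $q_0$, yet it divides $L$ by a power of $n$. This makes the cost of the chain, its autocorrelation and the noise in the weights all negligible. We also prove that fitted densities of moderate size and global perturbation kernels cannot match this performance.

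## 2 Optimal ABC sampling without a proposal density

Let $\pi$ and $L\le1$ be positive on $\mathbb R^n$, and write
$$Z_\beta=\int\pi L^\beta,\qquad p_\beta=\pi L^\beta/Z_\beta,\qquad q_0=p_{1/2},\quad p=p_1,\quad \mu=p_{3/2}.$$
The prior may be improper, provided $Z_{1/2}<\infty$. The tolerance is fixed throughout.

Consider a stationary sampler that, in each round, uses $T$ simulations and returns a point $X$ with weight $W\ge0$. Its *sampling efficiency* is the long-run effective number of samples per simulation,
$$\mathcal E=\frac{(EW)^2}{EW^2\;ET}.$$
For importance sampling from $q$ we have $T=1$, $EW=Z_1$ and $EW^2=\int\pi^2L/q$. Hence
$$\mathcal E[q]=\frac{\mathcal E_0}{\int q_0^2/q},\qquad \mathcal E_0=\frac{Z_1^2}{Z_{1/2}^2},\tag{2.1}$$
which is largest at $q=q_0$.

In the notation of Alsing et al. (2018), $\mathcal E[q]=Z_1/B[q]$. Their objective $A[q]/B[q]$ carries an extra factor proportional to the acceptance rate, which cancels once the density of accepted points is normalized. For effective samples per simulation, their geometric mean approximation is therefore the exact optimum.

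The benchmark $\mathcal E_0$ applies beyond importance sampling. Suppose the $i$th simulation of a round, at $\theta_i$, is given a weight $w_i\ge0$ before it is run, and $W$ is the total weight of the hits. Suppose also that the weights are exact, meaning $E\sum_iw_iL(\theta_i)f(\theta_i)=EW\int fp$ for all $f\ge0$. Taking $f=L^{-1/2}$ and using the Cauchy–Schwarz inequality,
$$EW\,\frac{Z_{1/2}}{Z_1}=E\sum_iw_i\sqrt{L(\theta_i)}\le\Big(ET\;E\sum_iw_i^2L(\theta_i)\Big)^{1/2}\le(ET\;EW^2)^{1/2}.$$
Thus $\mathcal E\le\mathcal E_0$ for all such samplers, including the one below.

Since $\mathcal E$ ignores correlation between rounds, we also track, for $f$ with $\int fp=0$,
$$v(f)=\sup_{k\ge1}\frac{ET}{k\,(EW)^2}\operatorname{Var}\sum_{t=1}^kW_tf(X_t).$$
Divided by the expected number of simulations, this bounds the usual linearized variance of $\sum W_tf(X_t)/\sum W_t$. For the optimal proposal it equals $v_0(f)=\mathcal E_0^{-1}\int f^2q_0$.

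**The sampler.** Fix a step size $\sigma>0$, a dilation $\tau\ge0$ and an integer $m\ge1$. The state is a single point $y$, and a round has three steps.

1. *Move.* Draw $y'\sim\mathcal N(y,\sigma^2I)$, and put $a=\pi(y)^{2/3}$ and $a'=\pi(y')^{2/3}$. In a *race*, we repeatedly choose $y$ or $y'$ with odds $a:a'$ and simulate there, until one of them wins by scoring a hit. If $y$ wins an initial race, stay at $y$. Otherwise run further races $j=1,2,\dots$ as follows. If $y'$ wins race $j$, move to $y'$ and stop. If $y$ wins it, stay and stop with probability $1/(2j)$, and otherwise continue.
2. *Wait.* At the resulting position, again called $y$, simulate until there are $m$ hits. Let $S$ be the number of simulations this takes.
3. *Collect.* Run $mS$ simulations at $x=(1+\tau)y$, and let $H$ be the number of hits. Return $X=x$ with weight
$$W=(1+\tau)^n\,\frac{\pi(x)}{\pi(y)}\,\frac{g(S)}{g(m)}\,\frac{H}{m^2},\qquad g(s)=\frac{\Gamma(s+3/2)}{\Gamma(s+1)}.$$

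Each hit is thus weighted by roughly the square root of a waiting time. The separate ingredients are known. The race is the two-coin algorithm of Gonçalves, Łatuszyński and Roberts (2017), a relative of the 1-hit kernel. The rule $1/(2j)$ is the square-root Bernoulli factory (Wästlund, 1999; Mendo, 2019). Step 2 is inverse binomial sampling (Haldane, 1945), and deterministic maps are a familiar device in importance weighting (Meng and Schilling, 2002).

We first analyse the move. Write $L=L(y)$ and $L'=L(y')$. A race is won by $y'$ with probability $r=a'L'/(aL+a'L')$, and its expected length is
$$\frac{a+a'}{aL+a'L'}\le\frac{1+a'/a}{L}.\tag{2.2}$$
Let $c_j=\prod_{i=1}^j(1-\frac1{2i})$, so that $\sum_{j\ge0}c_jz^j=(1-z)^{-1/2}$. Race $j+1$ is run with probability $rc_j(1-r)^j$, and these probabilities sum to $r^{1/2}$. The expected number of races is therefore $1+r^{1/2}\le2$, and the probability of moving is
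$$r^{3/2}\ge2^{-3/2}\min\{1,\mu(y')/\mu(y)\}.\tag{2.3}$$
Since $\mu(y)r^{3/2}\propto\{aLa'L'/(aL+a'L')\}^{3/2}$ is symmetric in $y$ and $y'$, the chain is reversible with respect to $\mu$. We take it to be stationary until §2.1.2.

Put $\zeta=Z_{1/2}/Z_{3/2}$, so that $\mu/L=\zeta q_0$, and let $\langle\cdot\rangle$ denote an average over $y\sim q_0$. From $E[S\mid y]=m/L(y)$, Eq. (2.2) and Wald's identity,
$$ET\le\zeta\,(m^2+m+\Lambda),\qquad\Lambda=2+2\big\langle E[a'/a\mid y]\big\rangle.\tag{2.4}$$

We next compute the moments of the weight. The negative binomial series gives
$$E\Big[\frac{\Gamma(S+\beta)}{\Gamma(S)}\,\Big|\,y\Big]=\frac{\Gamma(m+\beta)}{\Gamma(m)}\,L(y)^{-\beta}.\tag{2.5}$$
Using $E[H\mid S,y]=mSL(x)$ and $\beta=3/2$, and then changing variables from $y$ to $x$,
$$E[W\mid y]=(1+\tau)^n\frac{\pi(x)L(x)}{\pi(y)L(y)^{3/2}},\qquad E[Wf(X)]=\frac{Z_1}{Z_{3/2}}\int fp.\tag{2.6}$$

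Two ratios describe the effect of the dilation:
$$R=(1+\tau)^n\frac{q_0(x)}{q_0(y)},\qquad D=\frac{L(x)}{L(y)}.$$
Note that $\langle R\,\phi(x)\rangle=\int\phi\,q_0$ for any $\phi\ge0$. Log-convexity of $\Gamma$ gives $s\le g(s)^2\le s+1$, and the binomial law gives $E[H^2\mid S,y]\le mSL(x)+m^2S^2L(x)^2$. Applying Eq. (2.5) with $\beta=2$ and $\beta=3$,
$$E[W^2\mid y]\le(1+\tau)^{2n}\frac{\pi(x)^2L(x)}{\pi(y)^2L(y)^2}\,\frac{m+1}{m^3}\,\{1+m(m+2)D\}.$$
Multiplying by $\mu(y)$, and treating the square of Eq. (2.6) in the same way,
$$\mu\,E[W^2\mid y]\le\zeta\,\frac{m+1}{m^3}\,q_0R^2(1+3m^2D),\qquad \mu\,E[W\mid y]^2=\zeta\,q_0R^2D.\tag{2.7}$$

Finally we account for correlation. Suppose the spectrum of the chain on mean-zero functions lies in $[-1,1-\gamma]$, with $0<\gamma\le1$, and let $h(y)=E[Wf(X)\mid y]$. Given the path of the chain, the weights are independent. Also $k^{-1}\sum_{s,t\le k}\lambda^{|s-t|}\le2/\gamma-1$ for every $\lambda\in[-1,1-\gamma]$. The spectral theorem then gives
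$$\frac1k\operatorname{Var}\sum_{t=1}^kW_tf(X_t)\le E[W^2f(X)^2]+\Big(\frac2\gamma-2\Big)\int h^2\mu .$$
Combining this with Eqs. (2.4), (2.6) and (2.7), and using $\zeta^2/(EW)^2=1/\mathcal E_0$, proves the following.

**Result 1.** *The weights are exact for every $\sigma$, $\tau$ and $m$. With $K=(1+1/m)(1+1/m+\Lambda/m^2)$,*
$$\frac{\mathcal E_0}{\mathcal E}\le K\big\langle R^2(1+3m^2D)\big\rangle,\qquad \mathcal E_0\,v(f)\le K\Big\langle R^2\Big(1+\frac{3m^2D}{\gamma}\Big)f(x)^2\Big\rangle.\tag{2.8}$$

No smoothness or convexity has been used so far. Under a flat prior $\Lambda=4$, so the simplest choice $m=1$, $\tau=0$ already gives $\mathcal E\ge\mathcal E_0/48$ and $v(f)\le48\,v_0(f)/\gamma$ in any dimension. In Eq. (2.8) the relaxation time $1/\gamma$ appears only multiplied by $D$. We now choose the dilation so that $D$ is small while $R$ stays close to one.

### 2.1 Reaching the optimum as the number of parameters increases

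Let $U=-\log L$ and $U_0=-\log\pi$ have Lipschitz gradients. Assume that for some $\kappa,\chi\ge1$ and some symmetric matrix $M$ with $I\preceq M\preceq\chi I$:

- **(A1)** $M\preceq\nabla^2U\preceq\kappa M$ and $0\preceq\nabla^2U_0\preceq\kappa M$ almost everywhere;
- **(A2)** $|M^{-1/2}\nabla U(0)|$ and $|M^{-1/2}\nabla U_0(0)|$ are at most $\kappa\sqrt n$;
- **(A3)** $\langle y\cdot\nabla U(y)\rangle\ge n/(2\kappa)$.

Here $\kappa$ limits the departure from Gaussianity and $\chi$ limits the anisotropy. The sampler does not know $M$. Conditions (A2) and (A3) concern the origin, which is the centre of the dilation. Under a flat prior, a single posterior draw serves as origin (§2.3).

We set
$$m=n,\qquad\sigma^2=\frac1{\kappa\chi n},\qquad\tau=\frac{8\kappa\log(\chi n)}{n},\qquad\delta=\frac{\log(\chi n)}{\sqrt n}.\tag{2.9}$$
Throughout §2.1 we assume that $\delta\le1$ and that $n$ exceeds a threshold depending on $\kappa$. The positive constants $c$ and $C$ depend only on $\kappa$.

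#### 2.1.1 Sampling efficiency

We use two published results.

First, suppose a potential is $\lambda_-$-strongly convex with $\lambda_+$-Lipschitz gradient. Then random walk Metropolis with increments $\mathcal N(0,\sigma^2I)$ has spectral gap at least $1.972\times10^{-4}\,\lambda_-\sigma^2e^{-2\lambda_+n\sigma^2}$ (Andrieu et al., 2024, Theorem 1). For $\mu$ we may take $\lambda_-=3/2$ and $\lambda_+=5\kappa\chi/2$. By Eq. (2.3), the Dirichlet form of our chain is at least $2^{-3/2}$ times that of Metropolis, so we may take
$$\gamma=c/(\chi n).\tag{2.10}$$

Second, a density whose potential is $\frac12$-strongly convex satisfies a logarithmic Sobolev inequality (Bakry and Émery, 1985). By Bobkov and Götze (1999), every locally Lipschitz, integrable $\phi$ then obeys
$$E\,e^{\phi-E\phi}\le E\,e^{2|\nabla\phi|^2}.\tag{2.11}$$

The dilation commutes with linear maps, so for the rest of §2.1 we use the coordinates $M^{1/2}\theta$. There (A1)–(A3) hold with $M$ replaced by $I$, and the increments $y'-y$ have covariance at most $I/n$.

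Let $V_\beta=U_0+\beta U$. If $V$ is $U$, or $V_\beta$ with $\frac12\le\beta\le\frac32$, then (A1) and (A2) give
$$\tfrac18|y|^2-Cn\le V(y)-V(0)\le C(|y|^2+n).\tag{2.12}$$
Integration gives $Z_\beta=e^{O(n)}\pi(0)L(0)^\beta$ and $\langle e^{|y|^2/16}\rangle\le e^{Cn}$. By Jensen's inequality,
$$\langle e^{t|y|^2}\rangle\le e^{Ctn}\qquad(0\le t\le1/16).\tag{2.13}$$

Convexity of $U_0$ gives $a'/a\le\exp\{-\frac23(y'-y)\cdot\nabla U_0(y)\}$. Therefore
$$E[a'/a\mid y]\le\exp\Big\{\frac{2|\nabla U_0(y)|^2}{9n}\Big\}\le e^{C(1+|y|^2/n)}.\tag{2.14}$$
By Eq. (2.13), $\Lambda\le C$, and so $K\le1+C/n$.

Up to additive constants, $-\log R$ and $-\log D$ have the form $V(x)-V(y)$, with $V=V_{1/2}$ and $V=U$ respectively. The gradient of this difference with respect to $y$ is $\tau\nabla V(x)+\nabla V(x)-\nabla V(y)$, whose length is at most $C\tau(|y|+\sqrt n)$. The means satisfy
$$\langle\log R\rangle\le\log\langle R\rangle=0,\qquad\langle\log D\rangle\le-\tau\langle y\cdot\nabla U\rangle\le-4\log(\chi n),$$
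where the second bound uses convexity of $U$ and (A3). Apply Eqs. (2.11) and (2.13) to $\phi=i\log R+j\log D$. Since $\tau^2n=64\kappa^2\delta^2$, we obtain
$$\langle R^iD^j\rangle\le e^{C\tau^2n}(\chi n)^{-4j}\le(1+C\delta^2)(\chi n)^{-4j}\qquad(0\le i,j\le3).\tag{2.15}$$
The first bound in Eq. (2.8) is now at most $1+C\delta^2$.

For the second bound, put $\Psi=R(1+3m^2D/\gamma)$. Since $\langle R^2\rangle\ge1$,
$$\langle R(R-1)^2\rangle=\langle R^3\rangle-2\langle R^2\rangle+1\le C\delta^2 .$$
Eq. (2.10) gives $m^2/\gamma\le C\chi n^3$, and hence
$$\langle R(\Psi-1)^2\rangle\le2\langle R(R-1)^2\rangle+C\chi^2n^6\langle R^3D^2\rangle\le C\delta^2.$$
By the Cauchy–Schwarz inequality, $\langle R\Psi f(x)^2\rangle\le\int f^2q_0+C\delta(\int f^4q_0)^{1/2}$. We have arrived at our main result.

**Result 2.** *Assume (A1)–(A3) and use the settings (2.9), with $\delta\le1$ and $n\ge n_0(\kappa)$. Then*
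$$1-C\,\frac{\log^2(\chi n)}{n}\le\frac{\mathcal E}{\mathcal E_0}\le1,$$
*and for every $f$ with $\int fp=0$,*
$$v(f)\le\frac1{\mathcal E_0}\Big\{\int f^2q_0+C\,\frac{\log(\chi n)}{\sqrt n}\Big(\int f^4q_0\Big)^{1/2}\Big\}.$$

A random walk normally pays a factor proportional to its relaxation time, which can be of order $\chi n$. Here that quantity enters only through a logarithm in a vanishing correction. Even the posterior covariance need not be estimated, provided $\log\chi=o(\sqrt n)$.

#### 2.1.2 Cost of burn-in

It remains to check that the assumption of stationarity hides no expensive learning phase. Start from $y_0\sim p$ and attempt $k_0=\lceil\chi n^3\rceil$ moves, skipping each with probability $\frac12$. We have $\int p^2/\mu=Z_{1/2}Z_{3/2}/Z_1^2\le e^{Cn}$. The final total variation distance from $\mu$ is therefore at most $e^{Cn}(1-\gamma/2)^{k_0}\le e^{-n}$.

To bound the cost, we first show that $p$ and $q_0$ overlap very little. Fix $\beta\in[\frac12,1]$ and take expectations under $p_\beta$. Let $\bar y$ be the mean, $\Sigma=E|y-\bar y|^2$ and $s=(y-\bar y)\cdot\nabla V_\beta-n$. Integration by parts gives $E[s\phi]=E[(y-\bar y)\cdot\nabla\phi]$. Taking $\phi=1$, $U$ and $s$ in turn, and using $\frac12I\preceq\nabla^2V_\beta\preceq2\kappa I$ and $\nabla^2U\succeq I$, we find $Es=0$ and
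$$\frac n{2\kappa}\le\Sigma\le2n,\qquad E[sU]\ge\Sigma,\qquad Es^2\le n+2\kappa\Sigma.\tag{2.16}$$
By the Cauchy–Schwarz inequality, $\partial_\beta^2\log Z_\beta=\operatorname{Var}U\ge n/(20\kappa^3)$. Consequently
$$\alpha=Z_{3/4}/\sqrt{Z_{1/2}Z_1}\le e^{-cn}.$$

Set $\ell=\mathcal E_0/\alpha^2$. Markov's inequality gives $p\{L<\ell\}\le\ell^{1/4}Z_{3/4}/Z_1=\alpha^{1/2}$. Since $p/\mu\propto L^{-1/2}$, there is a constant $\lambda$ with $p\le\lambda\mu$ on $\{L\ge\ell\}$ and $p\ge\lambda\mu$ on $\{L<\ell\}$. Splitting the initial law over these two sets and using the invariance of $\mu$, we get for every $t$
$$P\{L(y_t)<\ell\}\le p\{L<\ell\}+\lambda\,\mu\{L<\ell\}\le2\alpha^{1/2}.$$

If instead $L(y)\ge\ell$, then $L(y)\ge\mathcal E_0\ge e^{-Cn}L(0)$, so $|y|^2\le Cn$ by Eq. (2.12). By Eqs. (2.2) and (2.14), a move from such a point costs at most $C/\ell$ simulations on average. The total cost therefore exceeds $\alpha/\mathcal E_0$ with probability at most $2k_0\alpha^{1/2}+Ck_0\alpha$. Since $k_0=e^{O(\sqrt n)}$, this proves the following.

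**Result 3.** *Under the conditions of Result 2, a burn-in started from one posterior draw ends within $e^{-n}$ of stationarity in total variation. With probability at least $1-e^{-cn}$, it uses at most $e^{-cn}/\mathcal E_0$ simulations.*

The whole burn-in thus costs exponentially less than a single effective sample from the optimal proposal.

### 2.2 Limits on fitted proposals and perturbation kernels

In this subsection the prior is flat, $U(0)=0$, $\nabla U(0)=0$ and $I\preceq\nabla^2U\preceq2I$. We call such problems *regular*. Integration by parts gives $\langle y\cdot\nabla U\rangle=2n$, so Result 2 applies to all of them, with the same settings $\kappa=2$, $\chi=1$. The constants $c$ are now absolute.

#### 2.2.1 Fitted densities

A density estimator stored in $N$ bits can produce at most $2^N$ proposals. Let $\mathcal Q$ be any family of that size. We allow its best member to be selected with full knowledge of $L$, and use a packing argument of the kind familiar from nonparametric estimation (Tsybakov, 2009).

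Let $b=\lceil\log_2(N+n)\rceil+4$. Put $w(t)=3t^2-2t^3$ on $[0,1]$ and $w(t)=1$ for $t>1$, so that $|w''|\le6$ and $w'^2\le12w(1-w)$. For $z\in\mathbb R^b$ define $\psi(z)=\prod_iw_i$, where $w_i=w(b|z_i|)$.

The diagonal part of $\nabla^2\psi$ has norm at most $6b^2$. The off-diagonal part is $\psi\,\{uu^\top-\operatorname{diag}(u_i^2)\}$ with $u=\nabla\log\psi$, and its norm is at most
$$\psi|u|^2\le12b^2\sum_i(1-w_i)\prod_{j\ne i}w_j\le12b^2.$$

Let $\xi(z)=\pm1$ be constant on each orthant, with $\xi(-z)=-\xi(z)$. Both $\psi$ and $\nabla\psi$ vanish on the coordinate hyperplanes, so $\xi\psi$ has an $18b^2$-Lipschitz gradient. Take $J=\lfloor n/b\rfloor$ disjoint blocks $\theta^{(j)}$ of $b$ coordinates, and put $\eta=1/(36b^2)$. Then
$$U_\xi(\theta)=\tfrac34|\theta|^2+\eta\sum_{j=1}^J\xi(\theta^{(j)})\,\psi(\theta^{(j)})$$
defines a regular problem. Call its optimal proposal $q_0^\xi$.

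On each block, $q_0^\xi$ has density $\varphi\,e^{-\eta\xi\psi/2}/Y$, where $\varphi$ is the $\mathcal N(0,\frac43I)$ density. Because $\xi$ is odd, $Y=\int\varphi\cosh(\eta\psi/2)$ does not depend on $\xi$. Since $\varphi\{\psi=1\}\ge(1-1/b)^b\ge\frac14$, we have $Y\ge1+\eta^2/32$.

Suppose $\xi$ and $\xi'$ differ on a fraction $\vartheta\ge\frac14$ of the orthants. The integral of the geometric mean of their block densities is then $1-\vartheta+\vartheta/Y\le1-\eta^2/256$. Multiplying over blocks,
$$\int\sqrt{q_0^\xi\,q_0^{\xi'}}\le\varepsilon:=e^{-J\eta^2/256}.\tag{2.17}$$

There are $2^{b-1}$ free signs. By Hoeffding's inequality, greedy selection yields at least $\exp(2^{b-1}/8)\ge2^Ne^n$ patterns, any two of which differ on at least a quarter of the orthants. Some $q\in\mathcal Q$ is therefore the best member for $k\ge e^n$ of these patterns. The Gram matrix of the corresponding unit vectors $(q_0^\xi)^{1/2}$ has norm at most $1+k\varepsilon$, by Eq. (2.17). Jensen's inequality and Eq. (2.1) now give, summing over these $k$ problems,
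$$\sum_\xi\frac{\mathcal E^\xi[q]}{\mathcal E^\xi_0}\le\sum_\xi\Big(\int\sqrt{q\,q_0^\xi}\Big)^2\le1+k\varepsilon.$$
One of the terms on the left is at most $e^{-n}+\varepsilon$. If $b\le n$, then $J\eta^2\ge cn/b^5$, and we obtain the bound below. If $b>n$, that bound is trivial for small $c$.

**Result 4.** *For every $N\ge1$ and every family $\mathcal Q$ of at most $2^N$ proposal densities, there is a regular problem with*
$$\max_{q\in\mathcal Q}\frac{\mathcal E[q]}{\mathcal E_0}\le2\exp\Big\{-\frac{cn}{\log^5(N+n)}\Big\}.$$

To guarantee even a fixed fraction of the optimum for large $n$, a density estimator thus needs $\exp(cn^{1/5})$ bits. This holds for mixtures, trees and neural networks alike, however they are trained.

#### 2.2.2 Perturbation kernels

With an infinite population, a global perturbation kernel $G$ gives the proposal $p*G$. Consider the regular problem
$$U(\theta)=\sum_{i=1}^nu(\theta_i),\qquad u(t)=\tfrac12t^2+\tfrac12(t-3)_+^2.\tag{2.18}$$
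Let $F_\beta=e^{-\beta u}/z_\beta$ be the one-dimensional marginal of $p_\beta$.

The distributional derivative $F_\beta'''$ is an integrable function plus a point mass $-\beta F_\beta(3)$ at $3$. Hence the Fourier transform satisfies $|\nu^3\hat F_\beta(\nu)|\to\beta F_\beta(3)$ as $\nu\to\infty$. Since $t^2/2\le u\le t^2$, we have $z_{1/2}\le2z_1$, and so
$$\frac{\frac12F_{1/2}(3)}{F_1(3)}\ge\frac{e^{9/4}}4>1.$$
We can therefore fix a frequency $\nu$ with $A_{1/2}>A_1$, where $A_\beta=|\hat F_\beta(\nu)|$.

Let $\phi$ be the cosine of frequency $\nu$ whose phase makes $\int\phi F_{1/2}=A_{1/2}$. Every translate of $F_1$ gives $\phi$ a mean of at most $A_1$. For $0<t<1$, the function $\Phi(\theta)=\prod_i\{1+t\phi(\theta_i)\}$ therefore satisfies $\int\Phi\,(p*G)\le(1+tA_1)^n$ for every probability measure $G$. By the Cauchy–Schwarz inequality,
$$\int\frac{q_0^2}{p*G}\ge\frac{(\int q_0\sqrt\Phi)^2}{\int\Phi\,(p*G)}\ge\Big(\frac{1+tA_{1/2}-O(t^2)}{1+tA_1}\Big)^n\ge e^{cn}$$
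for a small fixed $t$.

The same bound limits the chain of Marjoram et al. (2003) with symmetric increments $G$. Treat each sojourn at a point as a round, with $W=T$ equal to the holding time. This time is geometric with parameter $L*G$, and the visited points have density proportional to $p\,(L*G)$. It follows that
$$\frac1{\mathcal E}=\int p\,\Big(\frac2{L*G}-1\Big)\ge\int\frac p{L*G}=\frac1{\mathcal E[p*G]}.$$

**Result 5.** *For the problem (2.18), every proposal $p*G$ has efficiency at most $e^{-cn}\mathcal E_0$. So does the chain of Marjoram et al. (2003), for every symmetric increment distribution.*

The 1-hit kernel does not escape this loss. It simulates at both $y$ and $y'$ until one of them hits. With a flat prior and a symmetric increment density $G$, its mean cost per step is at least
$$\frac1{Z_1}\iint\frac{L(y)\,G(y'-y)}{L(y)+L(y')}\,dy\,dy'=\frac1{2Z_1}\iint G(y'-y)\,dy\,dy'=\infty,$$
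where the first equality follows by exchanging $y$ and $y'$.

### 2.3 Examples

#### 2.3.1 Checking the assumptions

Suppose the simulator returns $A\theta$ plus standard Gaussian noise, where $A$ has full column rank, and a hit is a Euclidean error below $\epsilon<1$. Then $\nabla^2U=A^\top(I-\Omega_\theta)A$, where $\Omega_\theta\preceq\epsilon^2I$ is the covariance of the simulated data given a hit. After a choice of units, the likelihood satisfies (A1) with $\kappa=1/(1-\epsilon^2)$ and with $\chi$ the condition number of $A^\top A$.

Under a flat prior, (A3) holds for any origin, since $\langle y\cdot\nabla U\rangle=2n$. In the coordinates of §2.1.1, a posterior draw has mean squared distance at most $n$ from the mode, by integration by parts. By Gaussian concentration it lies within $2\sqrt n$ of the mode with probability at least $1-e^{-n/2}$. Used as origin, it then satisfies (A2) with $\kappa$ doubled. Two independent posterior draws, one as origin and one as starting point, thus take the place of the density estimator.

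With an informative prior, (A3) holds if the origin maximizes $L$. In that case $\langle y\cdot\nabla U\rangle\ge\langle|y|^2\rangle\ge n/(2\kappa)$ by Eq. (2.16). Condition (A2) then limits the conflict between prior and data.

#### 2.3.2 Comparison of sampling efficiencies

For a Gaussian $L$ centred at the origin and a flat prior, the averages in Eq. (2.8) are explicit and do not depend on the covariance. With $s=(1+\tau)^2$,
$$\langle R^2\rangle=\Big(\frac{s^2}{2s-1}\Big)^{n/2}\approx e^{2n\tau^2},\qquad\langle R^2D\rangle=\Big(\frac{s^2}{4s-3}\Big)^{n/2}\approx e^{-2n\tau}.$$
The penalty for dilating is of second order in $\tau$, whereas the benefit is of first order. Table 1 collects the comparisons.

| Problem | Scheme | $\mathcal E/\mathcal E_0$ |
|---|---|---|
| Gaussian | Posterior as proposal | $0$ |
| Gaussian | Kernel with twice the posterior covariance | $(8/9)^{n/2}$ |
| Eq. (2.18) | Best global kernel, or best random walk ABC-MCMC | $\le e^{-cn}$ |
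| Worst regular problem | Best $N$-bit proposal | $\le2e^{-cn/\log^5(N+n)}$ |
| Every regular problem | Random walk 1-hit kernel | $0$ |
| Every regular problem | Sampler of §2 | $1-O(\log^2n/n)$ |

*Table 1: Sampling efficiency relative to the optimum, under a flat prior. The first two rows follow directly from Eq. (2.1).*

## 3 Conclusions

We have shown that the efficiency of the optimal ABC proposal can be attained without constructing that proposal. A chain on $\pi L^{3/2}$ places the simulations correctly, waiting times supply exact weights, and a small dilation removes the remaining overhead as the number of parameters grows. On the same class of problems, fitted proposals need superpolynomial memory to stay within a constant factor of the optimum, and global perturbation kernels can lose an exponential factor.

The weights are exact for any positive likelihood, but convergence to the optimum was proved only under (A1)–(A3), in exact arithmetic and with unoptimized constants. We have not tested the sampler at moderate $n$. The optimum itself also declines with dimension, being $2^{-n}\max L$ in the Gaussian example. That cost is shared by all the exactly weighted samplers considered in §2. To leading order, ignorance of the posterior adds nothing to it.
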